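# The Price of Validation for Fast Rates in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hard margin condition, predictors obtained by decoding a least-squares surrogate have an exponentially small excess risk, provided that their smoothing parameter is fixed in advance. In practice this parameter is chosen on held-out data, using either the discrete loss of the task or the surrogate loss. We determine what is left of the exponential rate when labels are noisy. Validating the task loss leaves a polynomial rate. For nearest neighbors this rate is exactly of order $1/n$, on every regular problem and however ties are broken. Validating the surrogate loss does far better. Its rate is $\exp(-\Theta(\sqrt n))$ for Sobolev kernel ridge regression, whatever the dimension and the order of the kernel, and also for nearest neighbors when the target is smooth enough. No estimator that satisfies the usual oracle inequality for the surrogate can improve the exponent $1/2$. Finally, we find the exact rate that becomes available when this inequality is relaxed.

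## 1 Introduction

Many prediction problems have finitely many possible answers, such as a class, a ranking or a set of tags. A standard approach is to estimate a conditional mean by regression, and then to decode the estimate into an answer. The answer is optimal as soon as the estimate lies on the correct side of a decision frontier. Cabannes, Bach and Rudi (2021) used this fact to prove that, when the conditional mean stays away from the frontier, nearest neighbors and kernel ridge regression have an excess risk that is exponentially small in the sample size $n$.

Their theorems concern a number of neighbors, or a ridge parameter, that is set before seeing the data. A user would rather choose it on held-out data. Since the method involves two losses, there are two ways to do so:

1. decode each candidate, and keep the one with the smallest task loss;
2. skip the decoding, and keep the one with the smallest surrogate loss.

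The first looks safer, because it measures the quantity of interest. We ask what remains of the exponential rate in each case, and find that the second is far better.

A heuristic computation predicts the answer. A candidate that averages $k$ labels errs with probability about $e^{-k}$. The task loss on $n$ held-out points cannot detect such errors once $k$ exceeds $\log n$, so candidates with excess risk $1/n$ get selected. In contrast, the same candidate has a surrogate excess risk of at least $1/k$, so it wins the surrogate comparison with probability about $e^{-n/k}$. The maximum over $k$ of $e^{-k-n/k}$ is $e^{-2\sqrt n}$.

### 1.1 Contributions

The setting is described in Section 2. Our general lower bounds hold for each fixed problem and all large $n$, rather than in the worst case over a class.

- In Section 3, we show that an oracle inequality limits the rate of any estimator that satisfies it. We then prove a stretched-exponential rate for surrogate validation, and show that validation with a tolerance attains the limit.
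- In Section 4, we treat nearest neighbors. Task validation has an excess risk of order exactly $1/n$. Surrogate validation has the rate $\exp(-cn^\gamma)$, where $\gamma\le1/2$ is explicit and cannot be improved.
- In Section 5, we treat Sobolev kernel ridge regression. Task validation has a polynomial rate, and surrogate validation has the rate $\exp(-\Theta(\sqrt n))$.

### 1.2 Related work

**Exponential rates.** These go back to Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007). See Chaudhuri and Dasgupta (2014) for nearest neighbors. Cabannes et al. (2021) extended them to the structured framework of Ciliberto et al. (2016). Later work covers other surrogates (Vigogna et al., 2022; Cabannes and Vigogna, 2023). In these results the parameter is not chosen by validation.

**Validation.** Under a hard margin, hold-out on the task loss among $K$ candidates satisfies an oracle inequality with remainder $\log(K)/n$ (Boucheron et al., 2005; Massart, 2007; Maillard et al., 2021). Lower bounds on this remainder are known for worst-case lists of classifiers and distributions that change with $n$ (Lecué, 2007). They do not say what happens to a natural family on a fixed problem. Validation of the square loss is also well understood (Györfi et al., 2002; Caponnetto and Yao, 2010; Azadkia, 2019), but combining its risk bounds with calibration gives only polynomial rates for the task. The choice of a tuning criterion for classifiers has been discussed in other regimes (Friedman, 1997; Wahba et al., 2001; Hall and Kang, 2005). There are also adaptive rules that avoid validation (Balsubramani et al., 2019; Blanchard et al., 2019). We know of no earlier exact rate for a validated predictor in the exponential regime.

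**Limits on adaptation.** Our general lower bound uses a change of measure in the manner of Bahadur (1960). The closest result is due to Hanneke and Moran (2026), who show that no learner competing with an infinite class of classifiers has an exponential rate on every distribution. We identify the order of the exponent, as a function of the oracle inequality that is required.

## 2 Structured prediction with a validated surrogate

In this section, we recall the surrogate framework, describe the candidates, and define the two validation rules. Constants $c,C>0$ may change from line to line. They depend on the problem and on the kernel, but not on $n$, $k$ or $x$. All bounds are stated for $n$ large enough.

### 2.1 Surrogate and frontier

Let $\mathcal Y$ and $\mathcal Z$ be finite, with $|\mathcal Z|\ge2$, and let $(X,Y)\sim\rho$. Write the loss as $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$ in a Euclidean space $\mathcal H$, with $\|\varphi\|\le1$. This is always possible. The *decoding* of $\xi\in\mathcal H$ is the minimizer of $z\mapsto\langle\psi(z),\xi\rangle$, with ties broken in a fixed order. The *frontier* $F$ is the closed set of those $\xi$ at which there is a tie.

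Let $g^*(x)=\mathbb E[\varphi(Y)\mid X=x]$. Its decoding $f^*$ is the optimal predictor, and the excess risk of $f$ is
$$\mathcal E(f)=\mathbb E[\ell(f(X),Y)-\ell(f^*(X),Y)].$$

**Assumption 1 (No dominated prediction).** For all $z\ne z'$, there is $y$ with $\ell(z,y)<\ell(z',y)$.

**Assumption 2 (Regular inputs).** The marginal $\rho_{\mathcal X}$ is carried by a bounded open set $\Omega\subset\mathbb R^d$ with Lipschitz boundary, possibly disconnected. Its density on $\Omega$ is bounded above and away from zero.

**Assumption 3 (Noisy labels).** The vector $p(x)=(\rho(y\mid x))_{y\in\mathcal Y}$ is Hölder continuous on $\Omega$, and its entries are at least $\eta>0$.

**Assumption 4 (Hard margin).** There is $t_0>0$ such that $d(g^*(x),F)\ge t_0$ for all $x\in\Omega$.

Assumption 1 holds, for instance, when $\mathcal Y=\mathcal Z$ and $\ell$ is zero on the diagonal and positive elsewhere. Assumption 4 is the no-density separation of Cabannes et al. (2021). They show that every $\xi$ with $\|\xi-g^*(x)\|<t_0$ is decoded to $f^*(x)$. It follows that predicting $z$ at $x$ has an excess cost of at least $t_0\|\psi(z)-\psi(f^*(x))\|$. Since $\psi$ is injective by Assumption 1,
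$$c\,\rho_{\mathcal X}(f\ne f^*)\le\mathcal E(f)\le C\rho_{\mathcal X}(f\ne f^*).\tag{1}$$

### 2.2 Candidates

We observe a training sample $(X_i,Y_i)_{i\le n}$ and an independent validation sample $(X_i',Y_i')_{i\le n}$. For $1\le k\le K=\lfloor n/\log n\rfloor$, the candidate $f_k$ is the decoding of
$$g_k(x)=\sum_{i=1}^n\alpha_{k,i}(x)\varphi(Y_i),$$
where the weights depend only on the training inputs. The index $k$ is the effective number of labels that are averaged. We write $L^2=L^2(\rho_{\mathcal X})$ and
$$T_ku=\sum_i\alpha_{k,i}\,u(X_i),\qquad\|u\|_V^2=\frac1n\sum_i\|u(X_i')\|^2,\qquad\mu_k=\rho_{\mathcal X}(f_k\ne f^*).$$
The next assumption is verified in Sections 4 and 5.

**Assumption 5 (Regular family).** There are $\beta\in(0,1/2]$ and $C_0,C_1,c_1>0$ such that the following holds for all $k\le K$, with $b_k=1/k+(k/n)^{2\beta}$.

- (a) For each $x\in\Omega$, with probability at least $1-Cne^{-ck}$, we have $\|T_kg^*(x)-g^*(x)\|\le C(k/n)^c$ and $\sum_i\alpha_{k,i}(x)^2\le C/k$.
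- (b) If $k\ge C_0\log n$, then $\mathbb E\|T_kg^*-g^*\|_{L^2}^2+\mathbb E\sum_i\|\alpha_{k,i}\|_{L^2}^2\le Cb_k$.
- (c) For each $\delta>0$ there is $\theta>0$ such that $\mathbb E\|T_k\mathbf 1_B-\mathbf 1_B\|_{L^2}^2\le\delta\rho_{\mathcal X}(B)$ for every ball $B\subset\Omega$ with $C_0\log n\le k\le\theta n\rho_{\mathcal X}(B)$.
- (d) $\mathbb P(\|g_k-g^*\|_V^2>C_1b_k)\le Cne^{-ck}$.
- (e) If $j\le k\le\sqrt n$, then $\mathbb P(\|g_j-g^*\|_V^2<c_1/k)\le Cne^{-ck}$.

Condition (c) says that the family can resolve small balls. Condition (e) says that overfitting is almost always visible in the surrogate loss. Throughout, we set
$$\gamma=\frac{2\beta}{2\beta+1}\le\frac12,\qquad k_*=\lceil n^\gamma\rceil,\qquad\text{so that}\quad b_{k_*}\le Cn^{-\gamma}.$$
Condition (a) and Hoeffding's inequality, applied to each coordinate, give
$$\mathbb E\mu_k\le Cne^{-ck}.\tag{2}$$
In particular, the list contains a candidate with expected excess risk at most $\exp(-cn/\log n)$.

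### 2.3 Two validation rules

Define the centered validation scores
$$\Delta_k^{\rm task}=\frac1n\sum_i\big[\ell(f_k(X_i'),Y_i')-\ell(f^*(X_i'),Y_i')\big],$$
$$\Delta_k^{\rm sur}=\frac1n\sum_i\big[\|g_k(X_i')-\varphi(Y_i')\|^2-\|g^*(X_i')-\varphi(Y_i')\|^2\big].$$
The centering does not depend on $k$, so the user does not need to know it. *Task validation* and *surrogate validation* return $f_{\hat k}$, where $\hat k$ is any measurable minimizer of the corresponding score. Validation with *tolerance* $\varepsilon$ takes instead the largest $k$ with $\Delta_k\le\min_j\Delta_j+\varepsilon$, in the spirit of the one-standard-error rule of Breiman et al. (1984).

Let $\hat f$ and $\hat g$ be any estimators built from the $2n$ observations, and let $\mathcal S(g)=\mathbb E_X\min\{1,\|g(X)-g^*(X)\|^2\}$. The *task* and *surrogate oracle inequalities with remainder* $\varepsilon_n$ are
$$\mathbb E\,\mathcal E(\hat f)\le A\Big(\min_k\mathbb E\,\mathcal E(f_k)+\varepsilon_n\Big),\qquad\mathbb E\,\mathcal S(\hat g)\le A\Big(\min_k\mathbb E\|g_k-g^*\|_{L^2}^2+\varepsilon_n\Big).$$
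We require them only for distributions with marginal $\rho_{\mathcal X}$ that satisfy Assumption 4, and $A$ may depend on $t_0$. The following lemma is classical, and is proved in Appendix A.1.

**Lemma 1 (Accuracy of validation).** Let $e_k=\mathcal E(f_k)$ for the task score, and $e_k=\|g_k-g^*\|_V^2$ for the surrogate score. For $s\ge0$, with probability at least $1-2ne^{-cns}$,
$$\tfrac12e_k-s\le\Delta_k\le\tfrac32e_k+s\qquad\text{for all }k\le K.\tag{3}$$
Any choice of $k$ whose score is within $\varepsilon$ of the minimum satisfies the corresponding oracle inequality with remainder $\varepsilon+\log(n)/n$.

## 3 Rates after validation

In this section, Assumptions 1 to 5 are in force.

### 3.1 Oracle inequalities limit the rate

An estimator that satisfies an oracle inequality must detect small regions where the optimal prediction changes. Noise sometimes imitates such a region, and the estimator is then misled.

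**Theorem 2 (Price of an oracle inequality).** Let $\varepsilon_n\to0$, and suppose that one of the following holds:

1. $\hat f$ satisfies the task oracle inequality with remainder $\varepsilon_n\ge\log(n)/n$;
2. $\hat f$ is the decoding of an estimator $\hat g$ that satisfies the surrogate oracle inequality with remainder $\varepsilon_n\ge n^{-\gamma}$.

Then $\mathbb E\,\mathcal E(\hat f)\ge\exp(-Cn\varepsilon_n)$.

The proof is in Appendix A.2. The theorem is not tied to a single split. For example, take a plurality vote of task-validated predictors over any fixed collection of splits of the data into halves. Wherever the vote errs, at least a fraction $1/|\mathcal Z|$ of the voters err. By (1), the vote inherits the task oracle inequality, so its rate is at best polynomial.

### 3.2 Plain validation

**Theorem 3 (Rates of the two rules).** Task validation satisfies
$$n^{-C}\le\mathbb E\,\mathcal E(f_{\hat k})\le C\log(n)/n.$$
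Surrogate validation satisfies
$$\exp(-Cn^{1-\gamma})\le\mathbb E\,\mathcal E(f_{\hat k})\le\exp(-cn^\gamma).$$

**Proof.** The lower bounds follow from Lemma 1 and Theorem 2. The first upper bound follows from Lemma 1 and from (2) with $k=K$.

For the last bound, note that (1) and (2) give, for any $k_1$ and any rule $\hat k$,
$$\mathbb E\,\mathcal E(f_{\hat k})\le C\,\mathbb P(\hat k<k_1)+Cn^2e^{-ck_1}.\tag{4}$$
Apply (3) with $s=n^{-\gamma}$, and (d) with $k=k_*$. Since $ns\ge n^\gamma$, outside an event of probability $Cne^{-cn^\gamma}$ we have
$$e_{\hat k}\le3e_{k_*}+4s\le C_2n^{-\gamma}.$$
Take $k_1=\lfloor\theta n^\gamma\rfloor$ with $0<\theta<\min\{1,c_1/C_2\}$. By (e), outside an event of probability $Cn^2e^{-ck_1}$, every $j\le k_1$ has $e_j\ge c_1/k_1>C_2n^{-\gamma}$. Hence $\mathbb P(\hat k\le k_1)\le\exp(-cn^\gamma)$, and (4) concludes. ∎

### 3.3 Validation with a tolerance

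Theorem 2 shows that a faster rate requires a weaker oracle inequality. A tolerance makes this exchange optimally.

**Theorem 4 (Exact trade-off).** Let the tolerance satisfy $0\le\varepsilon_n\le1/\log n$.

1. If $n\varepsilon_n/\log n\to\infty$, task validation has expected excess risk $\exp(-\Theta(n\varepsilon_n))$.
2. If $\beta=1/2$, surrogate validation has expected excess risk $\exp(-\Theta(\sqrt n+n\varepsilon_n))$.

**Proof.** The lower bounds follow from Lemma 1 and Theorem 2. For the upper bounds, let $k_1=\lfloor\theta n\varepsilon_n\rfloor$ with $\theta=\min\{1,1/(6C_1)\}$. Suppose that $e_{k_1}\le\varepsilon_n/3$ and that (3) holds with $s=\varepsilon_n/4$. Then $\Delta_{k_1}-\min_j\Delta_j\le\varepsilon_n$, so $\hat k\ge k_1$. By (4), it is therefore enough to show that $\mathbb P(e_{k_1}>\varepsilon_n/3)\le Cn^2e^{-ck_1}$.

For the task score, this follows from (2) and Markov's inequality. For the surrogate score, it follows from (d) when $\varepsilon_n\ge Ln^{-1/2}$ for a large constant $L$, since then $C_1b_{k_1}\le\varepsilon_n/3$. When $\varepsilon_n<Ln^{-1/2}$, the proof of Theorem 3 applies, because $\hat k$ is at least as large as every minimizer. ∎

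Thus plain surrogate validation already performs as if it had a tolerance of $n^{-1/2}$.

## 4 Application to nearest neighbors

In this section, $\alpha_{k,i}(x)=1/k$ if $X_i$ is one of the $k$ nearest neighbors of $x$, and $\alpha_{k,i}(x)=0$ otherwise. We work under Assumptions 1 to 4, and fix $\beta\in(0,1/2]$ such that
$$\|g^*(x)-g^*(x')\|\le C|x-x'|^{\beta d}\qquad\text{on }\Omega.\tag{5}$$
Under Assumption 2, this is the modified Lipschitz condition used by Cabannes et al. (2021). By Assumption 3, it holds for some $\beta$.

**Example (The case $\beta=1/2$).** One can take $\beta=1/2$ when $d\le2$ and $g^*$ is Lipschitz. One can also do so in any dimension when $g^*$ is constant on each component of $\Omega$, as for separated classes with uniform label noise.

The following results are proved in Appendices B.1, B.2 and B.3 respectively.

**Lemma 5 (Nearest neighbors are regular).** Assumption 5 holds with the exponent $\beta$ of (5).

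**Theorem 6 (Nearest neighbors with task validation).** However ties between values of $k$ are broken,
$$\frac cn\le\mathbb E\,\mathcal E(f_{\hat k})\le\frac Cn.$$
Moreover, $\mathcal E(f_{\hat k})\ge c/n$ with probability at least $c$.

**Theorem 7 (Nearest neighbors with surrogate validation).** We have $\mathbb E\,\mathcal E(f_{\hat k})\le\exp(-cn^\gamma)$. If $\beta=1/2$, the rate is $\exp(-\Theta(\sqrt n))$ for every problem. For each $\beta<1/2$, there is a binary problem on $(0,1)$ satisfying the assumptions whose rate is $\exp(-\Theta(n^\gamma))$.

By Theorem 6, task validation is never faster than $1/n$ on these problems. The reason is that some $k$ of order $\log n$ errs on a set of mass about $1/n$. With constant probability, a noisy validation label falls in this set and makes that candidate look strictly better than $f^*$. The main work is to show that the errors of such a candidate do not occur only in rare, large clumps.

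## 5 Application to kernel ridge regression

In this section, we take a kernel whose Hilbert space $\mathcal G$ is the Sobolev space $H^m(\Omega)$, up to equivalence of norms, with $m>d/2$. Matérn kernels are the usual example. Each coordinate of $g_k$ is obtained by minimizing the mean squared training error plus $\lambda_k\|\cdot\|_{\mathcal G}^2$, where
$$\lambda_k=(k/n)^{2m/d}.$$
We work under Assumptions 1 to 4, and suppose that the coordinates of $g^*$ belong to $H^{m^*}(\Omega)$ for some $m^*\in(d/2,m]$. They need not belong to $\mathcal G$.

**Lemma 8 (Kernel ridge regression is regular).** Assumption 5 holds with $\beta=1/2$.

The proof is in Appendix C. Theorem 3 then gives the following result.

**Theorem 9 (Validated kernel ridge regression).** For all $d$, $m$ and $m^*$ as above, surrogate validation satisfies
$$\exp(-C\sqrt n)\le\mathbb E\,\mathcal E(f_{\hat k})\le\exp(-c\sqrt n),$$
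whereas task validation satisfies $n^{-C}\le\mathbb E\,\mathcal E(f_{\hat k})\le C\log(n)/n$.

The usual regression tuning is $k\asymp n^{2m^*/(2m^*+d)}$. By (2), this deterministic choice is faster than $\exp(-C\sqrt n)$. The exponent $1/2$ is therefore a cost of choosing $k$ from the data. By Theorem 2, any method that keeps the surrogate oracle inequality with remainder $n^{-1/2}$ must pay it.

## 6 Conclusion

We have shown that exponential rates do not survive validation when labels are noisy, and that the outcome depends strongly on the loss that is validated. The task loss cannot see overfitting until it causes errors, and leaves a polynomial rate. The surrogate loss sees it much earlier, and leaves a stretched-exponential rate.

Several questions remain open.

- For kernel ridge regression, we have shown that task validation is polynomial, but we have not identified the power. We expect it to be $1$.
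- Our upper bounds concern hold-out without refitting. It would be useful to extend them to leave-one-out.
- We have treated only the hard margin. The comparison between the two rules may differ under a polynomial margin condition.

## Appendix A. Validation

### A.1 Proof of Lemma 1

We first show that
$$\mathbb P\big(|\Delta_k-e_k|>e_k/2+s\big)\le2e^{-cn(e_k+s)}.\tag{6}$$
Here the probability is conditional on the training sample, and also on the validation inputs in the surrogate case.

The task score is an average of independent bounded variables with mean $e_k$. By (1), their second moment is at most $C\mu_k\le Ce_k$. Bernstein's inequality gives (6), with a constant that depends only on the loss and on $t_0$.

For the surrogate score,
$$\Delta_k-e_k=-\frac2n\sum_i\langle g_k(X_i')-g^*(X_i'),\varphi(Y_i')-g^*(X_i')\rangle.$$
Hoeffding's inequality bounds the probability by $2\exp(-n(e_k/2+s)^2/(8e_k))$, which gives (6). This does not require $g_k$ to be bounded.

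A union bound gives (3). On that event, any $\hat k$ whose score is within $\varepsilon$ of the minimum satisfies $e_{\hat k}\le3\min_ke_k+4s+2\varepsilon$. Take $s=C\log(n)/n$, so that the event fails with probability at most $1/n$. Since $\mathcal E$ is bounded, the task oracle inequality follows.

In the surrogate case, the multiplicative Chernoff bound also gives $\mathcal S(g_k)\le2e_k+2s$ for all $k$, with probability at least $1-ne^{-ns}$. We conclude using $\mathcal S\le1$ and $\mathbb Ee_k=\mathbb E\|g_k-g^*\|_{L^2}^2$. ∎

### A.2 Proof of Theorem 2

**A perturbed problem.** Fix $x_0\in\Omega$ and let $z_0=f^*(x_0)$. By Assumption 1, $z_0$ is not optimal on some nonempty open subset of the probability simplex, and each tie between two predictions occurs on a proper affine subspace. We can therefore choose a probability vector $p_1$ with positive entries such that $\xi=\sum_yp_1(y)\varphi(y)$ lies outside $F$ and is decoded to some $z_1\ne z_0$.

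Let $B$ be the ball centered at $x_0$ with mass $w=L\varepsilon_n$, where the constant $L$ is chosen below. Let $\rho'$ have marginal $\rho_{\mathcal X}$ and conditional law $p+(p_1-p(x_0))\mathbf 1_B$. Since $p$ is continuous and $w\to0$, this is a probability distribution for large $n$. Its conditional mean is
$$g'=g^*+(\xi-g^*(x_0))\mathbf 1_B.$$
It satisfies Assumption 4 with $t_1=\min\{t_0,d(\xi,F)/2\}$. On $B$, its optimal predictor $f'$ equals $z_1$, while $f^*$ equals $z_0$. Primes on $\mathbb P$, $\mathbb E$ and $\mathcal E$ refer to $\rho'$.

**One candidate detects the perturbation.** Under $\rho'$,
$$g_k-g'=(T_kg^*-g^*)+(\xi-g^*(x_0))(T_k\mathbf 1_B-\mathbf 1_B)+\sum_i\alpha_{k,i}\big(\varphi(Y_i)-g'(X_i)\big).$$
Take $k=\lceil C'\log n\rceil$ in case 1, with $C'\ge C_0$ large, and $k=k_*$ in case 2. In both cases $k\le Cn\varepsilon_n=Cnw/L$. Given $\delta>0$, condition (c) therefore applies once $L$ is large enough.

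In case 1, an error at $x$ requires one of the three terms to have norm at least $t_1/3$. For the first and the third, this has probability at most $1/n$, by (a) and Hoeffding's inequality. For the second, we use (c) and Markov's inequality. Thus $\mathbb E'\mathcal E'(f_k)\le C(\delta w+\varepsilon_n)$.

In case 2, conditions (b) and (c) give $\mathbb E'\|g_k-g'\|_{L^2}^2\le C(\delta w+\varepsilon_n)$.

In both cases, the oracle inequality and the margin of $\rho'$ yield
$$\mathbb E'\rho_{\mathcal X}(\hat f\ne f')\le C(\delta+1/L)w,$$
where $C$ does not depend on $\delta$ or $L$. Choose $\delta$, and then $L$, so that this is at most $w/4$. Let $H$ be the event that $\hat f=z_1$ on at least half of the mass of $B$. By Markov's inequality, $\mathbb P'(H)\ge1/2$.

**Change of measure.** The divergence between the laws of the $2n$ observations satisfies $\mathrm{KL}(\mathbb P'\|\mathbb P)\le2nw\log(1/\eta)$. The data processing inequality gives
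$$\mathbb P'(H)\log\frac1{\mathbb P(H)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2.$$
Hence $\mathbb P(H)\ge\frac14e^{-Cnw}$. On $H$, we have $\mathcal E(\hat f)\ge cw$ by (1). Since $n\varepsilon_n\ge\log n$, the factor $cw$ can be absorbed in the exponent. ∎

### A.3 Tools for the applications

By Assumption 2, for $x\in\Omega$ and small $r$, the set $B(x,r)\cap\Omega$ contains a ball of radius $cr$. Hence $\rho_{\mathcal X}(B(x,r))\asymp r^d$ for all $r$ up to the diameter of $\Omega$.

We use the concentration of convex Lipschitz functions (Talagrand, 1996) in the following form. Let $\zeta\in\mathbb R^n$ have independent centered coordinates bounded by $2$. Let $Q$ be a linear map into a Hilbert space, let $b$ be a vector, and let $Z=\|Q\zeta+b\|$. Then
$$\mathbb P\big(|Z-\sqrt{\mathbb EZ^2}|>t\big)\le C\exp(-ct^2/\|Q\|_{\rm op}^2).\tag{7}$$

We apply this conditionally on all inputs, with $\zeta_i=\langle\omega,\varphi(Y_i)-g^*(X_i)\rangle$ for a unit vector $\omega$. For upper bounds, $\omega$ runs over an orthonormal basis, and $\mathbb E\|Q\zeta\|^2\le\|Q\|_{\rm HS}^2$. For lower bounds, we fix $\omega$ such that $\langle\omega,\varphi\rangle$ is not constant, which is possible by Assumption 1. By Assumption 3, each $\zeta_i$ then has variance at least some $v>0$, so $\mathbb EZ^2\ge v\|Q\|_{\rm HS}^2$.

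## Appendix B. Nearest neighbors

Here $u=g_k-g^*$ is bounded by $2$. Given the training sample, Chernoff's bounds therefore give, for $t\ge\|u\|_{L^2}^2$,
$$\mathbb P(\|u\|_V^2>2t)\le e^{-cnt},\qquad\mathbb P\big(\|u\|_V^2<\tfrac12\|u\|_{L^2}^2\big)\le e^{-cn\|u\|_{L^2}^2}.\tag{8}$$

### B.1 Proof of Lemma 5

Choose $h_k=C(k/n)^{1/d}$ such that $\rho_{\mathcal X}(B(x,h_k))\ge4k/n$ on $\Omega$. Let $N(x)$ be the number of training inputs in this ball, and let $G_k=\{x\in\Omega:N(x)\ge k\}$. By Chernoff's bound, $\mathbb P(N(x)<2k)\le e^{-k/2}$.

**Conditions (a), (b) and (c).** On $G_k$, the bias is at most $C(k/n)^\beta$ by (5). Moreover, $\sum_i\alpha_{k,i}^2=1/k$ everywhere. This gives (a) and (b).

Let $B$ have radius $r$ and mass $w\ge k/(\theta n)$. We have $T_k\mathbf 1_B=\mathbf 1_B$ at every point of $G_k$ farther than $h_k$ from $\partial B$. For small $\theta$ and $C_0\ge2$, the left side of (c) is thus at most
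$$Ch_kr^{d-1}+e^{-k/2}\le C\theta^{1/d}w+\theta w.$$

**Condition (d).** Define $Q_k\zeta=\mathbf 1_{G_k}\sum_i\alpha_{k,i}\zeta_i\in L^2$. By Jensen's inequality,
$$\|Q_k\|_{\rm op}^2\le\max_i\int_{G_k}\alpha_{k,i}\,d\rho_{\mathcal X}\le\frac{Ch_k^d}k\le\frac Cn,\qquad\|Q_k\|_{\rm HS}^2=\frac{\rho_{\mathcal X}(G_k)}k.$$
Similar norm bounds are used by Azadkia (2019). By Markov's inequality, $\rho_{\mathcal X}(G_k^c)\le1/k$ with probability at least $1-ke^{-k/2}$. Applying (7) with $t^2=k/n$, we get $\|g_k-g^*\|_{L^2}^2\le Cb_k$ with probability at least $1-Cne^{-ck}$. Since $nb_k\ge k$, (8) gives (d).

**Condition (e).** The variable $\int\min\{1,(N(x)-k)_+/k\}\,d\rho_{\mathcal X}(x)$ is at most $\rho_{\mathcal X}(G_k)$, and its mean is at least $1-e^{-1/2}>1/3$. Changing one input changes it by at most $Ch_k^d/k\le C/n$. By McDiarmid's inequality, $\rho_{\mathcal X}(G_k)\ge1/4$ with probability at least $1-e^{-cn}$.

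Apply this with $j$ in place of $k$, then (7) to $Q_j$, and then (8). We obtain $\|g_j-g^*\|_V^2\ge c_1/j$ with probability at least $1-Ce^{-cn/j}$. Since $j\le k\le n/j$, this gives (e). ∎

### B.2 Proof of Theorem 6

Let $\pi_k(x)$ be the probability that the average of $k$ independent copies of $\varphi(Y)$, with $Y\sim p(x)$, is not decoded to $f^*(x)$.

**Lemma 10 (Overlapping votes).** There is $q<1$ such that the following holds uniformly in $x\in\Omega$ and $k\ge1$.

1. We have $\pi_1(x)\ge c$, $\pi_{k+1}(x)\ge c\,\pi_k(x)$, and $\pi_{k+j}(x)\le Cq^j\pi_k(x)$ for $j\ge0$.
2. Take two sets of $k$ independent labels of law $p(x)$ that share exactly $k-j$ of them. The probability that both are decoded incorrectly is at most $Cq^j\pi_k(x)$.

**Proof.** The first part follows the tilting argument of Bahadur and Ranga Rao (1960). Fix $z\ne f^*(x)$. Let $W=\ell(z,Y)-\ell(f^*(x),Y)$, let $S_k$ be a sum of $k$ independent copies of $W$, and let $M(\theta)=\mathbb Ee^{-\theta W}$.

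We have $|W|\le C$, $\mathbb EW\ge c$ and $\mathbb P(W\le-c)\ge\eta$. Hence $M$ has a minimizer $\theta_z\in[c,C]$, with minimum $M_z\in[c,1-c]$, and $(\log M)''\in[c,C]$ on $[0,\theta_z]$. Under the law $\tilde{\mathbb P}$ tilted by $e^{-\theta_zW}/M_z$, the variable $W$ is centered and its variance lies in $[c,C]$.

By the Berry–Esseen theorem, $\tilde{\mathbb P}(S_k\in I)\le Ck^{-1/2}$ for every unit interval $I$. The same theorem gives $\tilde{\mathbb P}(-L\le S_k<0)\ge ck^{-1/2}$ for a large constant $L$ and all $k\ge L^2$. Since $d\mathbb P=M_z^ke^{\theta_zS_k}d\tilde{\mathbb P}$, we obtain
$$ck^{-1/2}M_z^k\le\mathbb P(S_k<0)\le\mathbb P(S_k\le0)\le Ck^{-1/2}M_z^k.$$
For $k<L^2$, the lower bound follows instead from $\mathbb P(S_k<0)\ge\eta^k$. Thus $\pi_k(x)\asymp k^{-1/2}\max_zM_z^k$, which proves the first part.

For the second part, let $S=S_{k-j}$ be the sum over the shared labels. Let $H_z$ be the conditional probability, given those labels, that the sum over one full set is nonpositive. By conditional independence, the probability to be bounded is at most $\mathbb E(\sum_zH_z)^2\le|\mathcal Z|\sum_z\mathbb EH_z^2$.

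For every $\theta\ge0$, we have $H_z\le e^{-\theta S}M(\theta)^j$. Strong convexity of $\log M$ and $M(0)=1$ give $M(\theta_z/2)^2\le(1-c)M_z$. Hence there are constants $a\in(0,\theta_z/2)$ and $q_1<1$ with $M(\theta_z/2\pm a)^2\le q_1M_z$. Choosing the sign to be that of $S$, we get $H_z^2\le e^{-\theta_zS-2a|S|}(q_1M_z)^j$. Therefore
$$\mathbb EH_z^2\le q_1^jM_z^k\,\tilde{\mathbb E}e^{-2a|S|}\le\frac{Cq_1^jM_z^k}{\sqrt{k-j+1}}\le C\sqrt{j+1}\,q_1^j\,\pi_k(x),$$
where we used $k\le(j+1)(k-j+1)$. Any $q\in(q_1,1)$ close enough to $1$ works for both parts. ∎

**Reduction to small $k$.** By (2), we can choose $\bar k=\lceil C\log n\rceil$ such that $\sum_{k\ge\bar k}\mathbb E\mu_k\le n^{-3}$. Let $h=n^{-1/(2d)}$. Let $\mathcal D$ be the event that every $x\in\Omega$ has at least $\bar k$ training inputs within distance $h$. Chernoff's bound on an $h/2$-net gives $\mathbb P(\mathcal D^c)\le n^{-3}$.

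Consider at most $2\bar k$ points within distance $Ch$ of $x$. At these points $f^*$ equals $f^*(x)$. By Assumption 3, the joint law of their labels has density $(1+O(n^{-c}))^{2\bar k}\in[1/2,2]$ with respect to independent draws from $p(x)$. We use this comparison throughout the rest of the proof.

**First moment.** Let $m_k=\int\pi_k\,d\rho_{\mathcal X}$ and $\Omega_h=\{x:B(x,h)\subset\Omega\}$. Let $\nu_k\le\mu_k$ be the mass of $\{f_k\ne f^*\}\cap\Omega_h$.

For each $x\in\Omega$, the set $\Omega_h\cap B(x,Ch)$ contains a ball of radius $h$. For $k\le\bar k$, the comparison thus gives $\pi_k(x)\le Ch^{-d}\int_{\Omega_h\cap B(x,Ch)}\pi_k\,d\rho_{\mathcal X}$. Integrating in $x$ yields $\int_{\Omega_h}\pi_k\,d\rho_{\mathcal X}\ge cm_k$. Write $\mathbf X$ for the training inputs. On $\mathcal D$, for $k\le\bar k$, we get
$$\mathbb E[\nu_k\mid\mathbf X]\ge2c_2m_k,\qquad\mathbb E[\mu_k\mid\mathbf X]\le2m_k,\tag{9}$$
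for a constant $c_2>0$.

**Second moment.** Let $R(x)$ be the distance from $x$ to its $k$-th neighbor. Let $J(x,x')$ be the number of neighbors of $x$ that are not neighbors of $x'$. Given $\mathbf X$, the errors at $x$ and $x'$ are independent unless the two points share a neighbor. By symmetry we may restrict to $R(x')\le R(x)$, and then sharing a neighbor implies $|x-x'|\le2R(x)$. On $\mathcal D$, Lemma 10 gives
$$\operatorname{Var}(\nu_k\mid\mathbf X)\le C\int_{\Omega_h}\pi_k(x)\int q^{J(x,x')}\,\mathbf 1_{R(x')\le R(x)\le h}\,\mathbf 1_{|x-x'|\le2R(x)}\,dx'\,d\rho_{\mathcal X}(x).$$

Fix $x\in\Omega_h$ and condition on $R(x)=R\le h$. The $k-1$ nearer neighbors, taken in random order, are independent draws from $\rho_{\mathcal X}$ restricted to $B(x,R)\subset\Omega$. Let $J'$ count those that lie outside $B(x',R)$. When $R(x')\le R$, we have $J(x,x')\ge J'$.

For $|x-x'|\le2R$, the variable $J'$ is binomial with success probability at least $c|x-x'|/R$. Hence $\mathbb E[q^{J'}\mid R]\le Ce^{-ck|x-x'|/R}$, and the integral of this bound in $x'$ is at most $C(R/k)^d$. Finally, $\mathbb ER^d\le C\,\mathbb E\rho_{\mathcal X}(B(x,R))=Ck/(n+1)$.

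It follows that $\mathbb E[\mathbf 1_{\mathcal D}\operatorname{Var}(\nu_k\mid\mathbf X)]\le Cm_k/n$. By (9) and Chebyshev's inequality,
$$\mathbb P(\mathcal D,\ \mu_k<c_2m_k)\le\frac C{nm_k}\qquad\text{for }k\le\bar k.\tag{10}$$

**The critical index.** Given a constant $\Lambda\ge1$, let $k_0$ be the largest $k$ with $nm_k\ge\Lambda$. By Lemma 10, this index exists for large $n$, and it is smaller than $\bar k$ if the constant in $\bar k$ is large enough. The same lemma gives
$$nm_k\ge c\Lambda q^{-(k_0-k)}\quad(k\le k_0),\qquad nm_k\le C\Lambda q^{k-k_0}\quad(k\ge k_0).\tag{11}$$

**Upper bound.** Take $\Lambda=1$. With probability at least $1-n^{-2}$, the candidate $f_{\bar k}$ agrees with $f^*$ at all validation inputs, and then $\Delta_{\hat k}\le0$. By (1) and (6),
$$\mathbb E\mu_{\hat k}\le Cn^{-2}+2\sum_{k<\bar k}\mathbb E[\mathbf 1_{\mathcal D}\,\mu_ke^{-cn\mu_k}].$$
For $k>k_0$, the summand is at most $2m_k$ by (9). For $k\le k_0$, we use $\mu e^{-cn\mu}\le C\min\{1/n,1/(n^2\mu)\}$ together with (10), which bounds the summand by $C/(n^2m_k)$. By (11), both sums are at most $C/n$.

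**Lower bound.** By (10) and (11), we can fix $\Lambda$ large and $a>0$ such that, with probability at least $7/8-n^{-3}$, the event $\mathcal D$ holds and $\mu_k\ge a/n$ for all $k\le k_0$. By (9) and Markov's inequality, there is a constant $a'$ such that $\mathbb P(\mathcal D,\ \mu_{k_0}>a'/n)\le1/8$.

Fix $\delta\in(0,a)$, and call $k$ *accurate* if $\mu_k\le\delta/n$. For $\delta$ small enough, (9) and (11) give
$$\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_{k>k_0}\min\{\mu_k,\delta/n\}\Big]\le n^{-3}+\frac1n\sum_{j\ge1}\min\{C\Lambda q^j,\delta\}\le\frac a{16n}.$$
Let $U$ be the union of the error sets of the accurate candidates, and let $D=\{f_{k_0}\ne f^*\}\setminus U$. On the first event above, every accurate index exceeds $k_0$. One more use of Markov's inequality shows that, with probability at least $1/2$ over the training sample,
$$\rho_{\mathcal X}(U)\le\frac a{2n},\qquad\rho_{\mathcal X}(D)\ge\frac a{2n},\qquad\rho_{\mathcal X}(D\cup U)\le\frac{a+a'}n.$$

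Fix such a training sample. Consider the event that exactly one validation input $x$ lies in $D\cup U$, that it lies in $D$, and that its label $y$ satisfies $\ell(f_{k_0}(x),y)<\ell(f^*(x),y)$. By Assumptions 1 and 3, this event has probability at least
$$\frac{\eta a}2\Big(1-\frac{a+a'}n\Big)^{n-1}\ge c.$$
On it, $\Delta_{k_0}<0$, while $\Delta_k=0$ for every accurate $k$. No minimizer is accurate, so $\mu_{\hat k}>\delta/n$. We conclude with (1). ∎

### B.3 Proof of Theorem 7

The first two claims follow from Lemma 5 and Theorem 3. For the last one, let $\beta<1/2$, so that $\gamma<1-\gamma$. Take binary classification, with $\mathcal Y=\mathcal Z=\{-1,1\}$, $\varphi(y)=y$ and $\psi(z)=-z$. Let $X$ be uniform on $(0,1)$, and let
$$g^*(x)=\frac12+a\sum_{j\ge1}2^{-j\beta}\cos(2\pi2^jx),$$
where $a>0$ is small enough that $g^*$ takes values in $[1/4,3/4]$. This Weierstrass function is $\beta$-Hölder, so all the assumptions hold.

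**The bias is large.** Let $X_{(i)}$ be the ordered training inputs. The step function $T_kg^*$ has jumps $(g^*(X_{(i+k)})-g^*(X_{(i)}))/k$. Since $\sum_i(X_{(i+k)}-X_{(i)})\le k$, Hölder's inequality bounds its total variation by $C(n/k)^{1-\beta}$.

Its inner product with $\cos(2\pi2^jx)$ is therefore at most $C2^{-j}(n/k)^{1-\beta}$, while that of $g^*$ equals $a2^{-j\beta}/2$. Choosing $2^j$ to be about a large constant times $n/k$ gives, almost surely,
$$\|T_kg^*-g^*\|_{L^2}\ge c(k/n)^\beta.$$

**The selected index is small.** With probability at least $1/2$, the training inputs satisfy $\rho_{\mathcal X}(G_k^c)\le1/n$ for all $k\ge k_*$. Condition on such inputs. By (7) with $t^2=n^{-\gamma}$, we have $\|g_k-T_kg^*\|_{L^2}^2\le Cn^{-\gamma}$ for all $k\ge k_*$. By (8), for any large enough constant $L$, it follows that
$$e_{k_*}\le Cn^{-\gamma},\qquad e_k\ge cL^{2\beta}n^{-\gamma}\quad\text{for all }k\ge Ln^\gamma,$$
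where $c$ and $C$ do not depend on $L$. For large $L$, (3) with $s=n^{-\gamma}$ then gives $\hat k<Ln^\gamma$. These three steps fail with total probability at most $Cn\exp(-cn^{1-\gamma})$.

**Conclusion.** Fix $x$. The $\lceil Ln^\gamma\rceil$ labels nearest to $x$ all equal $-1$ with conditional probability at least $8^{-\lceil Ln^\gamma\rceil}$. Since $\gamma<1-\gamma$, this is more than twice the failure probability above. Hence $f_{\hat k}(x)=-1\ne f^*(x)$ with probability at least $\exp(-Cn^\gamma)$. Integrating in $x$ completes the proof. ∎

## Appendix C. Kernel ridge regression

We prove Lemma 8. All functions below are scalar, and the bounds are applied to each coordinate of $g^*$. Fix $k$ and write $\lambda=\lambda_k$.

### C.1 Comparison of norms

A Lipschitz domain has an extension operator that is bounded on all the spaces $H^s$, $s\ge0$ (Stein, 1970, and interpolation). Extending $u\in\mathcal G$ and applying the Cauchy–Schwarz inequality to its Fourier transform gives
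$$\sup_\Omega|u|^2\le C\,\frac nk\big(\|u\|_{L^2}^2+\lambda\|u\|_{\mathcal G}^2\big).\tag{12}$$

Let $\kappa_x\in\mathcal G$ represent evaluation at $x$. Let $\Sigma=\mathbb E[\kappa_X\otimes\kappa_X]$, and let $\hat\Sigma$ and $\hat\Sigma'$ be its training and validation versions. We use the following consequence of the operator Bernstein inequality (Minsker, 2017; see Cabannes et al., 2021, Appendix C). If $\lambda\le\|\Sigma\|_{\rm op}$ and $\sup_x\|(\Sigma+\lambda)^{-1/2}\kappa_x\|_{\mathcal G}^2\le N$, then
$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda)$$
with probability at least $1-CNe^{-cn/N}$.

By (12), we can take $N=Cn/k$. Let $\mathcal A$ be the event that the comparison holds for both $\hat\Sigma$ and $\hat\Sigma'$, so that $\mathbb P(\mathcal A^c)\le Cne^{-ck}$. Write $\|u\|_\lambda^2=\langle u,(\hat\Sigma+\lambda)u\rangle_{\mathcal G}$. On $\mathcal A$,
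$$\max\{\|u\|_{L^2}^2,\|u\|_V^2\}\le3\|u\|_\lambda^2,\qquad\sup_\Omega|u|^2\le C\,\frac nk\|u\|_\lambda^2.\tag{13}$$

The ridge map is $Q_j\zeta=\sum_i\alpha_{j,i}\zeta_i=(\hat\Sigma+\lambda_j)^{-1}\frac1n\sum_i\zeta_i\kappa_{X_i}$. For $u\in\mathcal G$, it satisfies $u-T_ju=\lambda_j(\hat\Sigma+\lambda_j)^{-1}u$. Spectral calculus gives
$$\|Q_k\zeta\|_\lambda^2\le\frac{|\zeta|^2}n,\qquad\|u-T_ju\|_\lambda^2\le\lambda\|u\|_{\mathcal G}^2\quad\text{for }j\le k.\tag{14}$$
The second bound uses $\lambda_j^2(t+\lambda)/(t+\lambda_j)^2\le\lambda$, which holds for $t\ge0$ and $\lambda_j\le\lambda$.

### C.2 Conditions (a), (b) and (d)

On $\mathcal A$, (13) and (14) give $\sum_i\alpha_{k,i}(x)^2\le C/k$ for all $x$. As a map into the norm $\|\cdot\|_V$, the operator $Q_k$ then satisfies $\|Q_k\|_{\rm op}^2\le3/n$ and $\|Q_k\|_{\rm HS}^2\le C/k$.

To bound the bias, extend $g^*$ to $\mathbb R^d$, and let $u$ be its Fourier truncation at frequency $(n/k)^{1/d}$. With $\tau=(k/n)^{2m^*/d}\le k/n$, we have
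$$\lambda\|u\|_{\mathcal G}^2\le C\tau,\qquad\|g^*-u\|_{L^2}^2\le C\tau,\qquad\sup_\Omega|g^*-u|^2\le C\,\frac nk\,\tau.$$
By Chernoff's bound, the training and validation averages of $(g^*-u)^2$ are at most $C\tau$ with probability at least $1-2e^{-ck}$. On this event, (14) gives
$$\|T_kg^*-u\|_\lambda\le\|T_k(g^*-u)\|_\lambda+\|T_ku-u\|_\lambda\le C\sqrt\tau.$$
If $\mathcal A$ also holds, then by (13) the squared bias is at most $C\tau$ in both the $L^2$ and the validation norm. It is also at most $C(k/n)^{2m^*/d-1}$ at every point. This proves (a). Applying (7) with $t^2=k/n$ proves (d).

Outside these events, (14) still gives $\|Q_k\zeta\|_{\mathcal G}^2\le|\zeta|^2/(n\lambda)$. All the quantities in (b) and (c) are therefore at most $n^C$. If $k\ge C_0\log n$ with $C_0$ large, the exceptional events contribute at most $1/n$ to their expectations. This proves (b).

### C.3 Condition (c)

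Let $B=B(x_0,r)$ have mass $w\ge k/(\theta n)$. Given $\delta'>0$, choose a smooth function $\chi$, supported in the unit ball, whose squared $L^2(\mathbb R^d)$ distance to the indicator of that ball is at most $\delta'$. Let $u=\chi((\cdot-x_0)/r)$. Then
$$\|u-\mathbf 1_B\|_{L^2}^2\le C\delta'w,\qquad\lambda\|u\|_{\mathcal G}^2\le C_\chi\lambda r^{d-2m}\le C_\chi'\theta^{2m/d}w.$$
Write $T_k\mathbf 1_B-\mathbf 1_B=T_k(\mathbf 1_B-u)+(T_ku-u)+(u-\mathbf 1_B)$. By (13) and (14),
$$\mathbb E\|T_k\mathbf 1_B-\mathbf 1_B\|_{L^2}^2\le C\delta'w+CC_\chi'\theta^{2m/d}w+1/n.$$
Since $1/n\le\theta w$, it suffices to choose $\delta'$, and then $\theta$, small enough.

### C.4 Condition (e)

The covariance need not concentrate at the level $\lambda_j$ with the probability we require. We therefore use only the event $\mathcal A$, at the level $\lambda=\lambda_k$.

Let $\mathcal U$ be the span of $D\asymp r^{-d}$ translates of a smooth bump of radius $r=L(k/n)^{1/d}$, with disjoint supports in $\Omega$. On $\mathcal U$ we have $\|u\|_{\mathcal G}\le Cr^{-m}\|u\|_{L^2}$, by scaling for integer orders and by interpolation otherwise. Fix $L$ so large that $\lambda\|u\|_{\mathcal G}^2\le0.01\|u\|_{L^2}^2$ on $\mathcal U$. Since $k\le\sqrt n$, we have $D\ge cn/k\ge ck$.

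On $\mathcal A$, for $u\in\mathcal U$ and $j\le k$, the covariance comparison and (14) give
$$\|u\|_V^2\ge0.49\|u\|_{L^2}^2,\qquad\|u-T_ju\|_V^2\le0.03\|u\|_{L^2}^2,\qquad\frac1n\sum_iu(X_i)^2\le2\|u\|_{L^2}^2.$$
Hence
$$\|T_ju\|_V^2\ge\frac14\|u\|_{L^2}^2\ge\frac1{8n}\sum_iu(X_i)^2.$$
The first inequality shows that $u\mapsto(u(X_i))_{i\le n}$ is injective on $\mathcal U$. The second then shows that $Q_j$, as a map into $\|\cdot\|_V$, has $D$ singular values that are at least $(8n)^{-1/2}$.

Let $\Pi$ be the orthogonal projection onto the span of the corresponding right singular vectors. Take $\omega$ and $\zeta$ as for the lower bounds in Appendix A.3. Then $\langle\omega,g_j-g^*\rangle=Q_j\zeta+b$, where $b$ depends only on the inputs. The singular value decomposition gives
$$\|g_j-g^*\|_V^2\ge\frac{|\Pi\zeta+b'|^2}{8n}$$
for a vector $b'$ that also depends only on the inputs. Since $\|\Pi\|_{\rm op}=1$ and $\|\Pi\|_{\rm HS}^2=D$, (7) shows that $|\Pi\zeta+b'|^2\ge vD/4$ with probability at least $1-Ce^{-cD}$. As $D\ge cn/k\ge ck$, this proves (e), and completes the proof of Lemma 8. ∎
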